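\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{\bf How much of a citation network must be read to classify one paper? Sharp query bounds in a growing two-community model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse stochastic block model on $n$ nodes, deciding whether a node belongs to the community of a seed takes at least of order $\sqrt n$ look-ups. We show that a growing citation network can be far cheaper to search. Our model has two equal communities, conditionally independent citations with a kernel of preferential attachment type, known parameters and a known order of publication. We compare two of the first $n$ papers, with the network observed up to a large multiple of $n$, and determine the optimal number of queries up to a factor $1+o(1)$ in the exponent. When citation counts have finite variance, the answer is $n^{\gamma}$ throughout the range in which the problem is solvable. The exponent $\gamma<1$ is given by the speed of a branching random walk. It tends to zero as reference lists grow, even when there are no hubs. For a power law of exponent $3$ the answer is $n^{C/\log\log n}$, and for exponents between $2$ and $3$ it is $\exp(C'\sqrt{\log n})$, with explicit $C$ and $C'$. The lower bounds hold for all adaptive procedures, whatever their computing power.
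\end{abstract}

\section{Introduction}

Bibliographic databases release their contents in small pieces. A user names a paper and receives some of its references or some of the works citing it. Studies of the structure of science therefore favor methods that start from a known paper and read only a small part of the record. \citet{WTW21} took this approach to find the statistical research communities behind topics in other disciplines. They ranked papers by adjusted personalized PageRank \citep{ACL06}, cut the ranking at a local minimum of conductance, and studied the procedure under a degree-corrected stochastic block model (DC-SBM). That model has bounded degree parameters and no time axis. Their data, in contrast, consist of dated papers with power-law citation counts, and they name temporal structure as a direction for further theory. We ask how little of such a network any method can read and still tell whether a paper lies in the community of a seed.

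Statistical work on seed expansion has mostly concerned particular diffusions on static graphs \citep{KUK17,CZR20,HFM21}. The cost of a single membership decision has been studied in the theory of sublinear algorithms, where it is governed by the birthday paradox. Two searches in a sparse random graph do not meet until they have seen about $\sqrt n$ nodes \citep{GR02}, and edges between communities raise the exponent above $1/2$ \citep{CKKMP18}. For well-separated expanding clusters, exponents close to $1/2$ are attained by \citet{GKLMS21} and, under arbitrary noise and in terms of the cluster size, by \citet{KK26}.

Growing networks have been studied from two other directions. \citet{HS19} derived a message passing algorithm for a preferential attachment graph with communities, and recent papers treat recovery from a single snapshot \citep{WX26,Hub26}. These methods take the whole graph as input. \citet{BBCKL12} and \citet{FP17} showed that local search can find the oldest node of a preferential attachment graph in polylogarithmic time. Reaching an old node does not settle membership, however, because each step of a path loses a fixed fraction of the information about the community in which the path began.

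We determine the resulting trade-off in a growing model with two equal communities and known parameters. Our procedure first classifies a small set of early papers. It then follows a family of paths from the paper of interest to that set, using both references and later citations, and takes a weighted vote. We prove that no adaptive procedure does better on the logarithmic scale. The cost is polynomial in $n$ when citation counts have finite variance and subpolynomial otherwise, and we find the constant in the exponent in every case. To our knowledge, these are the first matching bounds for local clustering in a growing network.

Several tools come from earlier work. Sums over self-avoiding paths were used for block models by \citet{M14} and \citet{HS17}, and averaging over a random path appears in \citet{AMMSS18}. The loss of information along a tree is the subject of \citet{KS66} and \citet{EKPS00}. The speed formula is that of a branching random walk \citep{B77}. Paths that alternate between old and young nodes, and truncated first-moment recursions, are used to study distances in preferential attachment graphs \citep{DMM12}. What we add is the choice of paths under a joint constraint on information and cost, and a converse that allows adaptive queries and cycles in the explored graph.

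Section~\ref{sec:model} defines the model and the queries. Section~\ref{sec:methods} builds the procedure and states the results, and Section~\ref{sec:disc} discusses their limits. Appendix~\ref{app} contains the proofs.

\section{The citation model and access to the data}\label{sec:model}

\subsection{A growing network with two communities}

Papers $1,\dots,N$ are numbered in order of publication, and $[n]=\{1,\dots,n\}$. Their community labels $\sigma_i\in\{-1,1\}$ are independent and uniform. Fix $c>0$, $\beta\in[0,1)$ and $\lambda\in(0,1)$, and for real $x,y>0$ put
\[
\kappa(x,y)=c\,(x\wedge y)^{-\beta}(x\vee y)^{\beta-1}.
\]
Let $A_{ij}=A_{ji}$ indicate that the later of the papers $i,j$ cites the earlier. We assume
\begin{equation}\label{eq:model}
A_{ij}\mid\sigma\ \overset{\text{ind.}}{\sim}\ \text{Bernoulli}\big(\kappa_{ij}(1+\lambda\sigma_i\sigma_j)\big),\qquad \kappa_{ij}=\kappa(i,j)\wedge\tfrac12,\quad i<j .
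\end{equation}
This kernel is the usual independent-edge form of preferential attachment; see \citet{BJR07} and \citet{DMM12}.

A paper has about $c/(1-\beta)$ references, of which a fraction $(1-\lambda)/2$ leave its community. For $\beta>0$, citation counts follow a power law with exponent $1+1/\beta$, which has finite variance exactly when $\beta<1/2$. For $\beta=0$ there are no hubs, as all expected degrees are $O(\log N)$. For $\beta=1/2$ the model is, apart from the truncation, a DC-SBM with degree parameters proportional to $i^{-1/2}$. We often use that $\kappa$ is nonincreasing in each argument and that $c/(x\vee y)\le\kappa(x,y)\le c/(x\wedge y)$.

\subsection{Queries}

A \emph{query} specifies a paper $x$, called its center, and a set $S\subseteq[N]$. It returns the earliest $y\in S$ with $A_{xy}=1$, or reports that there is none. Any paper may be a center, and each query may depend on all previous answers. Our lower bound allows arbitrary sets $S$. Our procedure uses only intervals, which correspond to searches filtered by date. Listing the neighbors of $x$ in an interval costs one query more than their number.

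We regard $[n]$ as the papers under study and the remaining $N-n$ as later literature. Given a seed $s\in[n]$ and another paper $u\in[n]$, the task is to decide whether $\sigma_u=\sigma_s$. The procedure knows $c,\beta,\lambda$ and is given no labels.

\section{Methods and theoretical guarantees}\label{sec:methods}

\subsection{Preliminaries}

Write $\ell=\log(1/\lambda^2)$. Except in Proposition~\ref{prop:sub}, we assume
\begin{enumerate}[label=(c.\arabic*)]
\item\label{c1} $4c\lambda^2>1-2\beta$.
\end{enumerate}
This is automatic when $\beta\ge1/2$. For $\beta<1/2$ define
\begin{equation}\label{eq:v}
\varphi(\theta)=\int_0^\infty\kappa(1,y)y^{-\theta}dy=\frac{c}{\theta-\beta}+\frac{c}{1-\beta-\theta},
\qquad v=\min_{\beta<\theta<1-\beta}\frac{\log(\lambda^2\varphi(\theta))}{\theta}.
\end{equation}
The function $\varphi$ is symmetric about $1/2$ and has minimum $4c/(1-2\beta)$, so \ref{c1} says that $v>0$. For $\beta>1/2$ define
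\[
\omega=\frac1{1-\beta}-\frac1\beta=\frac{2\beta-1}{\beta(1-\beta)} .
\]
For a large real number $R$, the \emph{core} $W_R$ is the set of papers in $(R/2,R]$, and $R^+=R\exp\{(\log R)^{1/3}\}$. The \emph{overlap} of a labeling $\tau\in\{-1,1\}^W$ of a set $W$ is
\[
a(\tau)=\frac1{|W|}\sum_{i\in W}h_i\sigma_i,\qquad\text{where } h_i=\tau_i-\frac1{|W|}\sum_{j\in W}\tau_j .
\]
Constants $C$ may change from line to line. They depend only on $c,\beta,\lambda$ and on tolerances that have been fixed. We set $\sign(0)=1$.

\subsection{Voting along a route}

A \emph{route} from $u$ to $R$ is a random sequence $x_0=u,x_1,x_2,\dots$ of papers, generated without looking at the network. After each step, the history determines whether the sequence is \emph{complete}. If it is not, the next paper is drawn from a sub-probability distribution that may depend on the history and whose support is an interval of papers later than $R^+$. With the remaining probability the sequence is abandoned.

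For $P=(x_0,\dots,x_j)$, let $\nu(P)$ be the probability that the sequence begins with $P$, and call $P$ \emph{possible} if $\nu(P)>0$. Put $|P|=j$ and
\[
\kappa(P)=\prod_{i=1}^j\kappa(x_{i-1},x_i),\qquad \rho(P)=\frac{\nu(P)}{\kappa(P)},\qquad \rho_i=\rho(x_0,\dots,x_i).
\]
A \emph{$(k,B,\delta)$-route} has at most $k$ steps, is completed with probability at least $3/4$, and satisfies, for every possible $P$,
\begin{equation}\label{eq:route}
\rho_j\ge\frac1B,\qquad \sum_{i=1}^j\lambda^{-2i}\rho_i\le\delta,\qquad\text{and}\quad \lambda^{-2j}\rho_j\,\frac{x_j}R\le\delta\ \text{ if $P$ is complete.}
\end{equation}
Roughly, $1/\rho_j$ is the number of possible paths of length $j$ that occur in the network. The first inequality limits the cost of finding them. The other two ensure that there are enough of them to carry the label of $u$.

Let $W=W_R\setminus\{u\}$ and let $\tau$ be a labeling of $W$. Let $\cP$ be the set of possible paths that are complete and self-avoiding. Write $A(P)$ for the indicator that all steps of $P$ are edges, and $z(P)$ for the last paper of $P$. The vote on $u$ is
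\begin{equation}\label{eq:Z}
Z_u=\sum_{P\in\cP}\lambda^{-|P|}\rho(P)A(P)\,G_{z(P)},\qquad G_x=\frac1{\lambda|W|}\sum_{i\in W}\frac{A_{xi}h_i}{\kappa_{xi}} .
\end{equation}

\begin{proposition}\label{prop:vote}
Let $\cF$ be generated by $\sigma_u$ and by the labels and edges among the papers up to $R^+$, and let $\tau$ be $\cF$-measurable. Take a $(k,B,\delta)$-route within $[N]$, and set $\zeta=c(B/R+R^{\beta-1})$. If $R$ is large, $\delta\le1$ and $k^3\zeta\le1/8$, then $p=\sum_{P\in\cP}\nu(P)\ge1/2$ and
\[
\E[Z_u\mid\cF]=p\,a(\tau)\,\sigma_u,\qquad \Var(Z_u\mid\cF)\le C(\delta+k^4\zeta).
\]
Computing $Z_u$ takes $O(k^2B)$ interval queries in expectation, and these queries do not depend on $\tau$.
\end{proposition}

\subsection{Choosing the route}

The logarithmic cost of moving from paper $Re^D$ back to paper $R$ is described by
\[
\Psi(D)=\frac{\ell D}{v}\ \ (\beta<\tfrac12),\qquad
\Psi(D)=\frac{\ell D}{2\log D}\ \ (\beta=\tfrac12),\qquad
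\Psi(D)=2\sqrt{\frac{\ell D}\omega}\ \ (\beta>\tfrac12).
\]

\begin{proposition}\label{prop:route}
Assume \ref{c1}, and fix $\eps\in(0,1)$ and $\alpha>0$. There is a constant $C$ such that the following holds for all large $R$. If $m\ge R^{1+\alpha}$, $D=\log(m/R)$, $1\le d\le D^{1/4}$ and $u\le m$, then there is a $(CD,\,e^{(1+\eps)\Psi(D)},\,C/d)$-route from $u$ to $R$ that uses only papers up to $me^{Cd}$.
\end{proposition}

Each route begins by moving to one of about $d$ papers citing $u$. For $\beta<1/2$ it continues with bounded jumps on the scale $\log x$ and drifts backward at a speed close to $v$. For $\beta=1/2$ it passes through wide, overlapping windows of dates. For $\beta>1/2$ it alternates between a long jump forward to a citing paper and a longer jump back to one of that paper's references. These jumps shrink along the way, since a growing share of the budget is needed to preserve information.

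\subsection{Labeling the core}

The vote needs a labeled core. We obtain one by using the same vote recursively, starting from a set so small that all its labelings can be tried.

\begin{proposition}\label{prop:core}
Assume \ref{c1} and $N\ge R^+$, and fix $\eps\in(0,1)$. There is a procedure that looks only at papers up to $R^+$, makes $O(R^{1+\eps})$ interval queries in expectation, and returns a labeling $\tau$ of $W_R$ such that $|a(\tau)|\ge1/2$ with probability tending to one as $R\to\infty$.
\end{proposition}

\subsection{The optimal number of queries}

A larger core costs more to label and less to reach. Balancing $\log R$ against $\Psi(\log(n/R))$ leads to Algorithm~\ref{alg} and to the rate
\begin{equation}\label{eq:Lambda}
\Lambda_n=\begin{cases}
\dfrac{\ell}{\ell+v}\,\log n, & 0\le\beta<1/2,\\[2ex]
\dfrac{\ell\,\log n}{2\log\log n}, & \beta=1/2,\\[2ex]
2\sqrt{\dfrac{\ell\,\beta(1-\beta)}{2\beta-1}\,\log n}, & 1/2<\beta<1.
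\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Local clustering through early papers}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{seed $s\in[n]$, paper $u\in[n]$, small tolerance $\eps$, accuracy parameter $d$.}
Set $R=\exp\{(1+\eps/3)\Lambda_n\}$ and label $W_R$ by Proposition~\ref{prop:core}.

Take routes from $s$ and $u$ to $R$ by Proposition~\ref{prop:route}, with $m=n$.

Compute the votes $Z_s$ and $Z_u$ in Eq~\eqref{eq:Z}.

\Output{``same community'' if $\sign Z_u=\sign Z_s$, and ``different'' otherwise.}
\end{algorithm}

\begin{theorem}\label{thm}
Under model \eqref{eq:model}, suppose that \ref{c1} holds. Fix $\eps\in(0,1)$ and let $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every $\eps'>0$ there is a constant $C$ such that, if $N\ge Cn$, a procedure making at most $\exp\{(1+\eps)\Lambda_n\}$ interval queries decides whether $\sigma_u=\sigma_s$ with error probability at most $\eps'+o(1)$, uniformly in $s,u\in[n]$.
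\item Let $u=n$. Uniformly in $s<n$ and $N\ge n$, every randomized adaptive procedure making at most $\exp\{(1-\eps)\Lambda_n\}$ queries has error probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

Condition \ref{c1} is the Kesten--Stigum condition for this kernel. It cannot be dropped from part (a), even if the whole network is read.

\begin{proposition}\label{prop:sub}
Suppose that $4c\lambda^2\le1-2\beta$, $n\le N=O(n)$ and $s<u=n$. Then every decision about whether $\sigma_u=\sigma_s$ based on all of $A$ has error probability at least $1/2-o(1)$.
\end{proposition}

Part (a) of the theorem combines the first three propositions. For part (b), we show that the information about $\sigma_u$ is accounted for by certain vertices of a search tree, each contributing at most $\lambda^{2j}$ at depth $j$. We then bound how fast an affordable tree can move back in time. Three comments are in order.

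\begin{enumerate}[label=\alph*)]
\item The core is labeled once and serves all papers. If $N/n\to\infty$ and $d\to\infty$ slowly, the proof shows that $\{u\le n:\sign Z_u=\sign Z_s\}$ has precision and recall tending to one in probability. Part (b), applied with $u\vee s$ in place of $n$, shows that the cost per decision is also necessary for a uniformly chosen pair.

\item For $\beta<1/2$, the exponent $\gamma=\ell/(\ell+v)$ is below one throughout \ref{c1}. Thus a polynomially small part of the network suffices whenever the whole network does, for $N$ a large multiple of $n$. The exponent is below $1/2$ exactly when $v>\ell$, and it tends to zero as $c\to\infty$. This includes $\beta=0$, so the saving does not require hubs. Table~\ref{tab} gives some values.

\item The cost exceeds every power of $\log n$ in all three regimes. Classifying a paper is therefore much more expensive than the polylogarithmic searches for old nodes mentioned in the introduction.
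\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline\hline
 & $\lambda=0.3$ & $\lambda=0.5$ & $\lambda=0.8$\\ \hline
$\beta=0$ (no hubs) & 0.44 & 0.24 & 0.08\\
$\beta=0.4$ (power law of exponent 3.5) & 0.29 & 0.15 & 0.04\\ \hline
\end{tabular}
\caption{The exponent $\gamma$ computed from Eq~\eqref{eq:v}, with $c/(1-\beta)=20$ references per paper.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The order of publication gives searches from different papers a common destination, so they need not meet by chance. The cost of local clustering is then set by a competition between the speed of travel toward the early literature and the loss of information along the way. Theorem~\ref{thm} resolves this competition for every $\beta\in[0,1)$.

The model has several limitations. Its citations are conditionally independent, so it has the mean behavior of preferential attachment without the feedback from realized citation counts. It has no obsolescence, and if old papers ceased to be cited, other search strategies might be better. It also has only two equal communities, whereas the communities found by \citet{WTW21} are small. With many or very unequal communities, nonlinear rules can extract more from a tree than a weighted vote, and we expect different constants. Finally, our bounds are asymptotic and on a logarithmic scale. We have not evaluated the procedure on bibliographic data.

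\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs of the main results}\label{app}

\subsection{Proof of Proposition~\ref{prop:vote}}

All expectations are conditional on $\cF$. Every pair appearing in Eq~\eqref{eq:Z} contains a paper later than $R^+$. Its edge is therefore not part of $\cF$, and for large $R$ the truncation in Eq~\eqref{eq:model} does not affect it.

We have $\kappa(u,x_1)\le cR^{\beta-1}$, and $\kappa(x_{i-1},x_i)/\rho_{i-1}\le cB/R$ for $i\ge2$. Hence, along a possible path and for $1\le i\le i'$,
\begin{equation}\label{eq:seg}
\frac{\nu(x_0,\dots,x_{i'})}{\nu(x_0,\dots,x_{i-1})}
=\frac{\kappa(x_{i-1},x_i)}{\rho_{i-1}}\,\kappa(x_i,\dots,x_{i'})\,\rho_{i'}
\le\zeta\,\kappa(x_i,\dots,x_{i'})\,\rho_{i'} .
\end{equation}
Also $\rho_{i'}\le\lambda^{2i'}\le1$. Taking $i=i'$ shows that each step chooses any given paper with probability at most $\zeta$. So $p\ge3/4-k^2\zeta\ge1/2$.

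\emph{Mean.} Write $a=a(\tau)$, and note that $|a|\le1$. Given $\sigma$, the variables $G_x$ are independent of each other and of the edges of the paths. Since $\sum_i h_i=0$, $|h_i|\le2$ and $\kappa_{xi}\ge c/x$,
\[
\E[G_x\mid\sigma]=a\sigma_x,\qquad\Var(G_x\mid\sigma)\le Cx/R .
\]
Averaging over a uniform label $\sigma_y$ turns $(1+\lambda\sigma_x\sigma_y)$ into $1$ and $(1+\lambda\sigma_x\sigma_y)\sigma_y$ into $\lambda\sigma_x$. Applying the second rule from the end of each path gives $\E Z_u=pa\sigma_u$.

\emph{Second moment.} View paths as graphs and write $z=z(P)$, $z'=z(P')$. Then $\E Z_u^2=\sum_{P,P'}\nu(P)\nu(P')\,\Xi(P,P')$, where
\[
\Xi(P,P')=\frac{\lambda^{-|P|-|P'|}}{\kappa(P\cap P')}\,
\E\Big[G_zG_{z'}\prod_{xy\in P\cup P'}(1+\lambda\sigma_x\sigma_y)\Big]
\]
and $\kappa(P\cap P')$ is the product over common edges. The graph $P\cap P'$ consists of a common initial segment and $r\ge0$ further segments, any of which may be a single vertex. Counting edges and vertices shows that $P\cup P'$ has $r$ independent cycles.

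Let $j$ and $j'$ be the last indices at which $P$ and $P'$, respectively, visit a common vertex. Average out the labels beyond these indices. In what remains, bound the factors of the $r$ edges outside a spanning tree by $2$, and average over the tree. This gives
\begin{equation}\label{eq:Xi}
|\Xi(P,P')|\le\frac{2^r\lambda^{-j-j'}}{\kappa(P\cap P')}\Big(1+\frac{Cz}R\,\bone\{z=z'\}\Big).
\end{equation}

\underline{Case 1}: $r=0$, so that $j=j'$. If $j=0$, then $\Xi=a^2$ exactly, and these pairs contribute at most $p^2a^2$. For fixed $P$ and $j\ge1$, the paths $P'$ sharing its first $j$ steps have total probability at most $\rho_j\kappa(x_0,\dots,x_j)$. By Eqs~\eqref{eq:route} and \eqref{eq:Xi}, these pairs contribute at most $C\delta$.

\underline{Case 2}: $r\ge1$. At the cost of a factor $2$, assume $j\le j'$, and fix $P$. Record the length of the initial segment. For each further segment, record its first and last indices in $P'$, the index in $P$ of its first vertex, and its direction along $P$. There are at most $k(2k^3)^r$ records.

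We bound the probability that the route produces a given record by multiplying conditional probabilities. The initial segment has probability at most its $\kappa$-product. Each further segment contributes at most $\zeta\rho_{i'}$ times its $\kappa$-product, by Eq~\eqref{eq:seg}. For all but the last segment use $\rho_{i'}\le1$. The last one ends at $i'=j'$, where $\rho_{j'}\le\lambda^{2j'}\le\lambda^{j+j'}$. If $z=z'$, then $P'$ is complete at $j'$, and Eq~\eqref{eq:route} gives the additional factor $R/z$. Thus each record contributes at most $C(2\zeta)^r$, and the total is at most
\[
Ck\sum_{r\ge1}(4k^3\zeta)^r\le Ck^4\zeta .
\]
Subtracting $(\E Z_u)^2=p^2a^2$ proves the variance bound.

\emph{Cost.} Find the possible self-avoiding paths present in the network by depth-first search. The expected number with $j$ steps is $\sum_P\kappa(P)\le B\sum_P\nu(P)\le B$. Listing the extensions of an incomplete path takes at most $k+2$ queries besides those that find an extension. For a complete path we list the neighbors of its endpoint in $W$, whose conditional expected number is $O(1)$. The total is $O(k^2B)$. \qed

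\subsection{Proof of Proposition~\ref{prop:route}}

Write $\Psi=\Psi(D)$. Since $\Psi\ge\sqrt D/C$ and $\log R\le D/\alpha$, both $d$ and $\log(R^+/R)$ are $o(\Psi)$.

\emph{The first step.} Take the shortest interval $(m,m']$ on which $\sum_y\kappa(u,y)\ge d$, and draw $x_1$ from it with probability proportional to $\kappa(u,x_1)$. Then $1/(d+1)\le\rho_1\le1/d$. Since $\kappa(u,y)\ge c/y$, we have $m'\le me^{Cd}$.

\emph{A tilted walk.} For $L>0$ let
\[
\varphi_L(\theta)=\int_{e^{-L}}^{e^L}\kappa(1,y)y^{-\theta}dy=c\int_0^L\big(e^{(\theta+\beta-1)t}+e^{(\beta-\theta)t}\big)dt,
\qquad F_L=\log(\lambda^2\varphi_L),
\]
and let $v_L=\inf_{\theta\ge1/2}F_L(\theta)/\theta$. Put $v=\infty$ when $\beta\ge1/2$. We claim that $v_L\to v$ as $L\to\infty$. For large $L$ and $\theta\ge2$, integrating over $[L/2,L]$ gives $F_L(\theta)/\theta\ge L/4$. On $[1/2,2]$ the continuous functions $F_L(\theta)/\theta$ increase with $L$, so their minima converge to the infimum of their limit. That limit is infinite unless $\beta<\theta<1-\beta$. By the symmetry of $\varphi$ and \ref{c1}, the minimum in Eq~\eqref{eq:v} is attained at some $\theta\ge1/2$. This proves the claim.

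Fix $L$ with $v_L>0$, and fix $0<\eta<\min(1,v_L/4)$. The function $(F_L(\theta)-\eta)/\theta$ has negative derivative at $1/2$, because $F_L'(1/2)=0$ and $F_L(1/2)>\eta$. As $\theta\to\infty$ it tends to $L$ from below, because $F_L(\theta)/\theta\to L$ and $\varphi_L(\theta)e^{-\theta L}\to0$. It therefore attains its minimum $w$ over $[1/2,\infty)$ at an interior point $\theta$, where
\[
F_L'(\theta)=w,\qquad F_L(\theta)=\theta w+\eta,\qquad w\ge v_L-2\eta .
\]
From $x$, step to a paper $y\in[xe^{-L},xe^L]$ with probability proportional to $\kappa(x,y)(x/y)^\theta$. By Riemann sums, uniformly in $x\ge R$, the normalizing constant is $\varphi_L(\theta)+o(1)$ and the mean of $\log(x/y)$ is $w+o(1)$.

Put $\xi=\eta/(4\theta)$, so that $\xi\le\eta/2<w$. Abandon the walk as soon as it violates
\begin{equation}\label{eq:tube}
|\log(x_1/x_{1+i})-wi|\le\xi i+C_0 .
\end{equation}
By Azuma's inequality, this has probability at most $\sum_{i\ge1}2\exp\{-(\xi i/2+C_0)^2/(8L^2i)\}$, which is below $1/4$ for a large constant $C_0$. The allowed next papers always form an interval, and none exceeds $e^{C_0}x_1$. The ratio $\rho_{1+i}/\rho_1$ equals $(x_1/x_{1+i})^\theta$ divided by $i$ normalizing constants. Since $\log\varphi_L(\theta)=\theta w+\eta+\ell$, Eq~\eqref{eq:tube} gives
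\begin{equation}\label{eq:tilt}
C^{-1}e^{-(\ell+2\eta)i}\le\rho_{1+i}/\rho_1\le C\lambda^{2i}e^{-\eta i/2}.
\end{equation}

\underline{Case 1}: $\beta<1/2$. Choose $L$ large and $\eta$ small so that $(\ell+2\eta)/(w-\xi)<(1+\eps)\ell/v$. Complete the route when it first reaches a paper at most $e^LR^+$. That paper is still later than $R^+$. By Eq~\eqref{eq:tube}, there are at most $(1+o(1))D/(w-\xi)$ steps, so Eq~\eqref{eq:tilt} gives the first two inequalities in Eq~\eqref{eq:route}. Completion takes at least $(1-o(1))D/L$ steps, and then $e^{-\eta i/2}e^LR^+/R\to0$. This gives the third.

\smallskip
Now let $\beta\ge1/2$, so that $\Psi=o(D)$. Choose $L$ with $w-\xi\ge10/\eps$, and take exactly $\lceil\eps\Psi\rceil$ tilted steps. They end at a paper $y_0$ with $me^{-o(D)}\le y_0\le me^{-9\Psi}$. We will append steps $y_1,\dots,y_J\in(R^+,m]$ that are never abandoned. Writing $\tilde\rho_j$ for the factor by which the first $j$ of them multiply $\rho$, we will have
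\begin{equation}\label{eq:goal}
J=O(\Psi),\qquad C^{-1}e^{-(1+\eps)\Psi}\le\tilde\rho_j\le C\lambda^{2j},\qquad\log(y_J/R)=o(\Psi).
\end{equation}
This suffices. The spare factor $e^{-\eta\eps\Psi/2}$ in Eq~\eqref{eq:tilt} absorbs both $J$ and $y_J/R$. Hence Eq~\eqref{eq:route} holds with $\delta=C/d$ and $\log B=(1+(\ell+4)\eps)\Psi$, and we then rescale $\eps$.

\underline{Case 2}: $\beta=1/2$. Put $\Delta=D/(\log D)^2=o(\Psi)$ and $t_j=y_0(c\lambda^2\Delta)^{-2j}$. Let $J$ be the last index with $t_J\ge R^+$, so that $J\le(1+o(1))\Psi/\ell$. Draw the $y_j$ independently from $(t_j,t_je^\Delta]$ with probability proportional to $1/y_j$. The normalizing constants are $\Delta_j=\Delta+O(1/t_j)$, and $\sum_j1/t_j=O(1/R)$. Since $\kappa(x,y)=c/\sqrt{xy}$,
\[
\tilde\rho_j=\frac{\sqrt{y_0/y_j}}{\prod_{i\le j}c\Delta_i}=(1+o(1))\,\lambda^{2j}\sqrt{t_j/y_j}.
\]
The last square root lies in $[e^{-\Delta/2},1]$, and $\log(y_J/R^+)\le\Delta+O(\log D)$. This proves Eq~\eqref{eq:goal}.

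\underline{Case 3}: $\beta>1/2$. A step from $x$ to a uniform paper in $(z,2z]$ multiplies $\rho$ by a factor $\asymp1/(z\kappa(x,z))$. The function $z\kappa(x,z)$ equals $c(z/x)^{1-\beta}$ for $z\le x$ and $c(z/x)^\beta$ for $z\ge x$, so it increases continuously from $0$ to $\infty$.

Put $q=(1+\eps)\Psi$. Define targets $\rho_j^*=e^{-q}$ for odd $j$ and $\rho^*_j=\lambda^{2j}$ for even $j$. At step $j$, use the $z$ that solves
\[
z\kappa(y_{j-1},z)=\tilde\rho_{j-1}/\rho_j^* .
\]
If this $z$ is at most $R^+$, use $R^+$ instead and complete the route with that step. Before the final step, $\tilde\rho_j\asymp\rho_j^*$ with constants independent of $j$, since each step corrects the previous discrepancy.

For even $j\le\Psi/\ell$ we have $q-\ell j\ge\eps\Psi$. So, until completion,
\[
y_{j+1}\asymp y_j\,e^{(q-\ell j)/\beta},\qquad y_{j+2}\asymp y_{j+1}\,e^{-(q-\ell j)/(1-\beta)}\asymp y_j\,e^{-\omega(q-\ell j)} .
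\]
The even positions decrease, and the odd ones are at most $Cy_0e^{4\Psi}\le m$. If the route were not completed during these pairs of steps, $\log y_j$ would fall by
\[
\sum_{j\le\Psi/\ell,\ j\text{ even}}\big(\omega(q-\ell j)-O(1)\big)=(1+2\eps)\frac{\omega\Psi^2}{4\ell}-O(\Psi)=(1+2\eps)D-O(\sqrt D).
\]
This exceeds $D$, which is impossible. Hence $J\le\Psi/\ell+2$ and $y_J\le2R^+$. Raising $z$ to $R^+$ in the final step can only lower $\tilde\rho_J$, up to constants. It leaves $\tilde\rho_J\ge\tilde\rho_{J-1}/C$ because $R^+<y_{J-1}$. Finally, $e^{-q}\le\lambda^{2j}$ for all $j\le J$, so Eq~\eqref{eq:goal} holds. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

Choose $\alpha>0$ so that $2\Psi(\alpha t)\le\eps t/2$ for all large $t$. Let $R_i=R^{(1+\alpha)^{i-I}}$ for $0\le i\le I$, where $I$ is the least integer giving $R_0\le\log\log R$. Then $R_0\to\infty$.

For each $u\in W_{R_{i+1}}$, take a route to $R_i$ from Proposition~\ref{prop:route} with $m=R_{i+1}$ and $d=(\alpha\log R_i)^{1/4}$. It has
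\[
k=O(\log R_i),\qquad B\le R_i^{\eps/2},\qquad\delta+k^4\zeta=O\big((\log R_i)^{-1/4}\big),
\]
and it uses only papers up to $R_{i+1}^+/2$. Given a labeling $\tau_i$ of $W_{R_i}$, define $\tau_{i+1}(u)=\sign Z_u$.

Call $\tau_i$ \emph{good} if it agrees with $\sigma$ on at least $90\%$ of $W_{R_i}$ and the average of $\sigma$ there lies in $[-0.1,0.1]$. A good labeling has overlap at least $0.7$. Suppose first that $\tau_0$ is the true labeling, which is good with probability $1-o(1)$. Each $\tau_i$ is then determined by the labels and edges up to $R_i^+$, so Proposition~\ref{prop:vote} applies. If $\tau_i$ is good, Chebyshev's inequality shows that each $u$ is misclassified with conditional probability $O((\log R_i)^{-1/4})$. By Markov's inequality, and Chebyshev's for the average label, $\tau_{i+1}$ fails to be good with probability of the same order. These bounds sum to $O((\log R_0)^{-1/4})=o(1)$.

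The procedure runs this recursion from all labelings of $W_{R_0}$, of which there are at most $\log R$. The runs share their queries, whose expected number is $O(R^{1+\eps/2}\log^2R)$. With probability $1-o(1)$, one of the resulting candidates on $W=W_R$ is good.

To select a candidate, list the neighbors in $W$ of every $x\in(R^+/2,R^+]$. This costs $O(R^+)$ queries in expectation. For each candidate $\tau$ compute
\[
G_x^{(2)}=\frac1{(\lambda|W|)^2}\sum_{i\ne j\in W}\frac{A_{xi}A_{xj}h_ih_j}{\kappa_{xi}\kappa_{xj}} .
\]
Condition on all labels and on the edges among the papers up to $R^+/2$. The candidates are now fixed, and the $G_x^{(2)}$ are independent with mean $a(\tau)^2+O(1/R)$. Moreover, $|G_x^{(2)}|\le C(R^+/R)^2(\sum_{i\in W}A_{xi})^2$, and the last sum has a bounded fourth moment. By Chebyshev's inequality, the average over $x$ is within $0.05$ of $a(\tau)^2$ except with probability $R^{-1+o(1)}$. A union bound covers all candidates. The candidate with the largest average thus has $a(\tau)^2\ge0.49-0.1>1/4$. \qed

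\subsection{Proof of Theorem~\ref{thm}(a)}

We may decrease $\eps$, so assume $\limsup(1+\eps)\Lambda_n/\log n<1$. With $R=\exp\{(1+\eps/3)\Lambda_n\}$, we then have $n\ge R^{1+\alpha}$ for a fixed $\alpha>0$. In each case of Eq~\eqref{eq:Lambda}, $\Psi(\log(n/R))\le\Lambda_n$.

Use Proposition~\ref{prop:core} with tolerance $\eps/3$ and Proposition~\ref{prop:route} with tolerance $\eps/6$. Then $k=O(\log n)$ and $B/R\le e^{-\eps\Lambda_n/6}$, so $k^4\zeta\to0$. Removing one paper from the core changes the overlap by $O(1/R)$. For a large constant $d$, Proposition~\ref{prop:vote} and Chebyshev's inequality give
\[
\mathbb P\big(\sign Z_u\ne\sigma_u\sign a(\tau)\big)\le C/d+o(1)
\]
uniformly in $u\le n$, with $C$ independent of $d$. The unknown sign of $a(\tau)$ cancels when $Z_u$ is compared with $Z_s$. Take $d\ge2C/\eps'$ and $N\ge ne^{Cd}$.

The expected number of queries is $O(R^{1+\eps/3}+k^2B)=o(e^{(1+\eps)\Lambda_n})$. Halting at the stated budget therefore adds $o(1)$ to the error. \qed

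\subsection{Proof of Theorem~\ref{thm}(b)}

By conditioning on its random choices, assume that the procedure is deterministic. Put
\[
Q=e^{(1-\eps)\Lambda_n},\qquad K=\lceil e^{(1-\eps/2)\Lambda_n}\rceil,\qquad k=\lceil(1-\eps/4)\Lambda_n/\ell\rceil .
\]
Then $Q/K\to0$ and $K\lambda^{2k}\to0$. We also use deterministic barriers $b_0,b_1,\dots$, which are zero unless $\beta>1/2$.

\emph{An observer.} Missing edges carry information about the labels. To account for it exactly, write $A_{xy}=H_{xy}Y_{xy}$. The $H_{xy}\sim\text{Bernoulli}(2\kappa_{xy})$ are independent of each other and of everything else. Given $\sigma$, the $Y_{xy}\sim\text{Bernoulli}((1+\lambda\sigma_x\sigma_y)/2)$ are independent.

An observer, who knows $\sigma_s$, answers a query $(x,S)$ by going through $y\in S\setminus\{x\}$ in increasing order until an edge is found. On first inspecting a pair, the observer sees $H_{xy}$ and, if it equals one, also $Y_{xy}$. An inspected pair with $H_{xy}=1$ is a \emph{link}. It is \emph{real} if $Y_{xy}=1$ and a \emph{ghost} otherwise. The procedure is not told about ghosts.

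A paper is \emph{touched} if it is $s$, $u$, the center of a query so far, or an endpoint of a link found earlier. The observer stops when $K$ papers are touched. There are at most $Q$ real links, and each link is real with conditional probability at least $(1-\lambda)/2$. So the expected number of touched papers is $O(Q)$, and the observer stops early with probability $o(1)$.

The observer grows a tree rooted at $u$ and \emph{exposes} some of its vertices, which means learning their labels. The root counts as real. The rules are as follows.
\begin{enumerate}[label=(R\arabic*)]
\item If a link joins an unexposed tree vertex $x$ to an untouched paper $y$, then $y$ becomes a child of $x$. It is real or a ghost according to the link. If its depth $j$ satisfies $j=k$ or $y<b_{j-1}$, it is exposed on arrival.
\item If $H_{xy}=1$ for two touched papers, those of them in the tree are exposed before $Y_{xy}$ is seen.
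\item A ghost vertex is exposed when it becomes the center of a query.
\end{enumerate}
Thus only real vertices have children, and every link at an unexposed tree vertex is an edge of the tree. Let $|x|$ denote depth. Let $M$ be the conditional mean of $\sigma_u$ given everything the observer has seen at the end. The success probability of the procedure is at most $\frac12+\frac12\E|M|+o(1)$, so it suffices to prove $\E M^2\to0$.

\begin{lemma}\label{lem:expose}
$\E M^2\le\E\sum_{x\text{ exposed}}\lambda^{2|x|}$.
\end{lemma}

\begin{proof}
Follow the conditional mean of $\sigma_u$ as observations arrive. It is a martingale starting at zero. At any time, the posterior of $\sigma$ is proportional to the product of $1\pm\lambda\sigma_x\sigma_y$ over the links whose $Y$ has been seen, with the known labels held fixed. In particular, the labels of unexposed tree vertices are conditionally independent of all labels outside the tree.

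Seeing $H_{xy}$ does not change the posterior. If $y$ was untouched, then $\sigma_y$ is uniform and independent of the other labels, so $Y_{xy}$ is a fair coin independent of those other labels. If both papers were touched, then by (R2) $Y_{xy}$ depends only on exposed labels and labels outside the tree. Hence the martingale moves only at exposures.

Consider the exposure of $x$. We use the fact that external fields do not increase influence along a tree \citep[cf.][]{BKMP05}. Under the current posterior, the labels on the path from $x$ to $u$ form a Markov chain. Given one label $t$, the next label $t'$ has probability proportional to $(1\pm\lambda tt')(1+\chi t')$ for some $\chi\in[-1,1]$. Its mean is an affine function of $t$ whose slope has absolute value
\[
\frac{\lambda(1-\chi^2)}{1-\lambda^2\chi^2}\le\lambda .
\]
The martingale increment therefore has conditional variance at most $\lambda^{2|x|}$. Summing these variances proves the lemma.
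\end{proof}

For $f\ge0$ put $(\kappa f)(x)=\sum_{y\ge1}\kappa(x,y)f(y)$. For $j<k$ let $\mu_j(f)=\lambda^{2j}\,\E\sum_xf(x)$, where the sum runs over the real vertices of depth $j$ that are not exposed on arrival. In (R1), a newly inspected pair gives a real child with probability $\kappa_{xy}$, and a ghost child with the same probability. Hence ghosts have the same expected sums as real vertices at each depth $j\ge1$, and
\begin{equation}\label{eq:mu}
\mu_0(f)=f(n),\qquad\mu_{j+1}(f)\le\lambda^2\mu_j\big(\kappa(f\bone_{\ge b_j})\big),\qquad\mu_j(1)\le K\lambda^{2j}.
\end{equation}
The middle bound also holds separately for the children later, or earlier, than their parent, with the sum in $\kappa f$ restricted accordingly.

\begin{lemma}\label{lem:count}
$\E M^2\le K\lambda^{2k}+8\sum_{j<k}\mu_j(\kappa\bone_{\le K\vee b_j})$.
\end{lemma}

\begin{proof}
We bound the sum in Lemma~\ref{lem:expose} rule by rule. Under (R1), depth $k$ contributes at most $K\lambda^{2k}$, and the barriers contribute at most $2\sum_j\mu_j(\kappa\bone_{\le b_j})$.

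By monotonicity, the sum of $\kappa(x,y)$ over any $K$ papers $y$ is at most $(\kappa\bone_{\le K})(x)$. A newly inspected pair is a link with conditional probability $2\kappa_{xy}$, and at most $K$ papers are ever touched. So a vertex $x$, once in the tree, is exposed by (R2) with probability at most $2(\kappa\bone_{\le K})(x)$. Real and ghost vertices together contribute at most $4\sum_j\mu_j(\kappa\bone_{\le K})$.

For (R3), condition additionally on $(\sigma,A)$. This determines the entire run of the procedure, and hence its set of at most $K$ centers. The variables $H_{xy}$ at pairs with $A_{xy}=0$ remain independent. With $\pi=(1+\lambda\sigma_x\sigma_y)/2$, each equals one with probability
\[
\frac{2\kappa_{xy}(1-\pi)}{1-2\kappa_{xy}\pi}\le2\kappa_{xy}.
\]
Thus a real vertex $x$, once in the tree, acquires in expectation at most $2(\kappa\bone_{\le K})(x)$ ghost children among the centers. These contribute at most $2\sum_j\mu_j(\kappa\bone_{\le K})$.
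\end{proof}

It remains to show that the sum in Lemma~\ref{lem:count} tends to zero.

\underline{Case 1}: $\beta<1/2$. Let $\theta$ attain the minimum in Eq~\eqref{eq:v}. Comparing a decreasing sum with its integral gives $\sum_y\kappa(x,y)y^{-\theta}\le\varphi(\theta)x^{-\theta}$. Since $\bone_{\le K}(y)\le(K/y)^\theta$ and $\lambda^2\varphi(\theta)=e^{\theta v}$, Eq~\eqref{eq:mu} yields
\[
\mu_j(\kappa\bone_{\le K})\le\varphi(\theta)\,(Ke^{vj}/n)^\theta .
\]
For $j<k$ we have $vj\le v\Lambda_n/\ell=\log n-\Lambda_n$. The sum is therefore $O(ke^{-\theta\eps\Lambda_n/2})=o(1)$.

\smallskip
For $\beta\ge1/2$, put $U_j=\mu_j(y^{-\beta})$ and $V_j=\mu_j(y^{\beta-1})$. Since $K\le n$, papers later than $n^{2/(1-\beta)}$ contribute at most $1/n$ to either quantity. Over the other papers, $\sum_y1/y\le C\log n$.

\underline{Case 2}: $\beta=1/2$. Eq~\eqref{eq:mu} gives $U_{j+1}\le C(\log n)U_j+1/n$. Hence, for $j<k$,
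\[
U_j\le(C\log n)^kn^{-1/2}\le n^{-\eps/8+o(1)} .
\]
Also $\mu_j(\kappa\bone_{\le K})\le2c\sqrt K\,U_j$, and $k\sqrt K=n^{o(1)}$. The sum tends to zero.

\underline{Case 3}: $\beta>1/2$. Put $\Gamma=(\log n)^{3/(1-\beta)}$ and $K_j=\lambda^{-2(k-j)}$, so that $\mu_j(1)\le K_j$ for large $n$. Define
\[
b_{-1}=n/\Gamma,\qquad b_j=\frac{b_{j-1}}{\Gamma K_j^{\omega/2}}\quad(0\le j\le k).
\]
Then
\[
\log b_k=\log n-\frac{\omega\ell}4k(k+1)-(k+2)\log\Gamma=\big(1-(1-\eps/4)^2-o(1)\big)\log n,
\]
so all barriers exceed $K$. We show by induction that, for large $n$ and all $j<k$,
\begin{equation}\label{eq:UV}
U_j\le\frac{b_{j-1}^{-\beta}}{\log n},\qquad V_j\le\frac{b_j^{\beta-1}}{\log^2n}.
\end{equation}
This holds for $j=0$ because $\Gamma^\beta\ge\Gamma^{1-\beta}=\log^3n$. Use superscripts $+$ and $-$ for the contributions of children later and earlier than their parents. Eqs~\eqref{eq:mu} and \eqref{eq:UV} give
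\begin{align*}
U_{j+1}^+&\le C(\log n)U_j+1/n\le Cb_{j-1}^{-\beta},\\
U_{j+1}^-&\le Cb_j^{1-2\beta}V_j\le Cb_j^{-\beta}/\log^2n,\\
V_{j+1}^-&\le C(\log n)V_j+1/n\le Cb_j^{\beta-1}.
\end{align*}
The remaining term is limited by the number of touched papers. By H\"older's inequality,
\[
V_{j+1}^+\le(U_{j+1}^+)^{(1-\beta)/\beta}K_{j+1}^{(2\beta-1)/\beta}\le C\big(b_{j-1}K_{j+1}^{-\omega}\big)^{\beta-1}.
\]
Now $b_{j-1}\ge\Gamma b_j$, $b_j\ge\Gamma b_{j+1}$ and $b_{j-1}K_{j+1}^{-\omega}\ge\Gamma^2b_{j+1}$. These inequalities give Eq~\eqref{eq:UV} at $j+1$.

Every vertex counted by $\mu_j$ is later than $b_j$. Hence $\mu_j(\kappa\bone_{\le b_j})\le Cb_j^{1-\beta}V_j\le C/\log^2n$. Since $k=O(\sqrt{\log n})$, the sum tends to zero. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}

We adapt the argument of \citet{MNS15}. Here $\beta<1/2$ and $\lambda^2\varphi(1/2)\le1$. Let $X_0=n$, and let $X_j$ have transition density $\kappa(x,y)(x/y)^{1/2}/\varphi(1/2)$ on $(0,\infty)$. Then $\log X_j$ is a random walk with symmetric step density proportional to $e^{-(1/2-\beta)|t|}$. By monotonicity of $\kappa$, the expected number of self-avoiding paths with $j$ steps from $u$ to papers at most $tn$ is bounded by the corresponding integral, which equals
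\begin{equation}\label{eq:paths}
\varphi(1/2)^j\,\E\big[(X_j/n)^{1/2};\ X_1,\dots,X_j\le N,\ X_j\le tn\big].
\end{equation}
Fix $r$. Let $I$ be the set of papers at distance less than $r$ from $u$, and $\partial I$ the set at distance $r$. Since $N=O(n)$ and the walk is almost surely unbounded above, Eq~\eqref{eq:paths} gives $\lambda^{2r}\E|\partial I|\le\eps_r$, where $\eps_r\to0$ as $r\to\infty$, uniformly in $n$.

By Eq~\eqref{eq:paths} again, outside an event of arbitrarily small probability, $I\cup\partial I$ has bounded size and contains only papers later than $tn$, for some constant $t>0$. Between such papers $\kappa=O(1/n)$. So, outside a further event of probability $o(1)$, the edges meeting $I$ form a tree that avoids $s$.

Condition on the rows of $A$ indexed by $I$ and on the labels outside $I\cup\partial I$. The law of the remaining labels is proportional to the product of $1+\lambda\sigma_x\sigma_y$ over the tree, times the product of $1-\kappa_{xy}(1+\lambda\sigma_x\sigma_y)$ over the non-edges meeting $I$. Uniformly in $x>tn$ we have $\sum_y\kappa_{xy}^2=O(n^{\beta-1})$. Hoeffding's inequality then gives $\max_{x>tn}|\sum_{y\ne x}\kappa_{xy}\sigma_y|\to0$ in probability. The second product is therefore constant in the remaining labels, up to a factor $1+o_P(1)$.

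Under the first product alone, $\sigma_u$ has mean zero. Revealing the labels on $\partial I$ one at a time, as in Lemma~\ref{lem:expose}, produces a conditional mean with second moment at most $\lambda^{2r}|\partial I|$. Once all labels outside $I$ are known, the other entries of $A$ say nothing more about $\sigma_u$. It follows that
\[
\limsup_{n\to\infty}\E\big[\E(\sigma_u\mid A,\sigma_s)^2\big]\le\eps_r .
\]
Letting $r\to\infty$ completes the proof. \qed

\end{document}
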